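\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mma}{\mathbb{A}}
\newcommand{\mmt}{\mathbb{T}}
\newcommand{\oy}{\overline{Y}}
\newcommand{\ba}{\boldsymbol{A}}
\newcommand{\by}{\boldsymbol{Y}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\Nor}{{\cal N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{comments}{Comment}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Testing Random Adoption in Difference-In-Differences Settings without Exclusion Restrictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
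\maketitle

\begin{abstract}
\noindent
This paper asks whether random assignment of adoption dates can be tested when there are no covariates and no restrictions on treatment effects. With independently sampled units it cannot. We show that in a design-based analysis it can, because treatment effects can cancel only a limited part of the noise that randomization creates. We give two tests that are valid in finite samples for all potential outcomes. As the number of adoption dates grows, they detect stratification on unobservables and sorting on outcomes with probability approaching one. For a fixed number of dates we derive a sharp bound on the lower tail of the pre-trend Wald statistic and, for discrete outcomes, a necessary and sufficient condition for an asymptotically normal alternative to be detectable.
\end{abstract}

\section{Introduction}

This paper studies the empirical content of the assumption that adoption dates in a staggered adoption design are randomly assigned. We use the framework of Athey and Imbens (2018), in which the potential outcomes and the number of units adopting at each date are fixed. Their Lemma 1 states that, if units are exchangeable, random adoption by itself has no testable implications. The reasoning is familiar: any difference between adoption cohorts could be an effect of the adoption date. The proof, however, takes exchangeable units to be independent. In a fixed population with fixed cohort sizes, units with uninformative labels are exchangeable but not independent. We ask whether the conclusion survives in that setting, and find that it does not unless every cohort consists of a single unit.

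There are three sets of results. First, we construct two tests whose size is controlled in finite samples for every array of potential outcomes, including arrays with arbitrary anticipation. With many adoption dates, one is consistent against assignment that is stratified on an unobserved predictor of the outcome. The other is consistent against a fully confounded assignment, in which units adopt in the order of their outcomes. Second, we show that a conventional pre-trend statistic can be too \emph{small} for random adoption, whatever the treatment effects. If $K$ cohorts are compared in $p$ periods, the sharp reference distribution for the lower tail is $\chi^2_{(K-2)p}$ instead of $\chi^2_{(K-1)p}$. Third, we characterize what can be detected when $K$ is fixed and outcomes are discrete. With cohorts of equal size, hidden stratification is detectable if the strata explain more than a fraction $1/(K-1)$ of the outcome variance, and is undetectable if they explain at most $1/K$.

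The closest work is Chen, Roth and Spiess (2025). They maintain random assignment in a binary experiment and show that monotonicity, which cannot be refuted under sampling, is formally identified in a finite population, although tests of it have little power. Here the hypothesis is random assignment itself, and power can approach one. Kline and Masten (2025) also study identification in finite populations, and point out that randomization rules out no value of the missing potential outcomes. Existing tests of random adoption rely on pretreatment variables or exclusion restrictions (Athey and Imbens, 2018, Lemma 3; Roth and Sant'Anna, 2023). The idea of rejecting data that fit too well goes back to Fisher (1936). Carlisle (2012) applies it to baseline variables and Simonsohn (2013) to outcomes under a sampling model, so neither faces the reduction in variance caused by heterogeneous effects in a fixed population. Ding and Dasgupta (2018) and Wu and Ding (2021) bound the upper tail of Wald statistics under such heterogeneity, and Aronow, Green and Lee (2014) bound the variance of a difference in means from both sides. We are not aware of an earlier test of random assignment with guaranteed size when the potential outcomes are unrestricted.

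\section{Set Up}

There are $N$ units, $T$ periods, and a set $\mma\subseteq\{1,\ldots,T,\infty\}$ of $K\geq2$ adoption dates in use. The vector $Y_i(a)=(Y_{i1}(a),\ldots,Y_{iT}(a))'$ is the outcome path of unit $i$ if it adopts at date $a$. We call the array of all $Y_i(a)$ a \emph{population}. The data $(\by,\ba)$ consist of the dates $A_i$ and the paths $Y_i=Y_i(A_i)$. \emph{Cohort} $a$ is the set of units with $A_i=a$. Its size $N_a\geq1$ is fixed throughout. Let $\pi_a=N_a/N$ and $\Pi_t=\sum_{a\leq t}\pi_a$. The null hypothesis is the following.

\begin{assumption}\label{as}{\sc (Random Adoption Date)}
Given the population, $\ba$ is uniformly distributed over the assignments with cohort sizes $N_a$, $a\in\mma$.
\end{assumption}

A distribution of the data is \emph{exchangeable} if it is unchanged when units are relabeled. It is \emph{compatible} if it is generated by Assumption \ref{as} and some population, which may be random. A \emph{test} is a function of the data, with values in $[0,1]$, that ignores the labels. It has level $\alpha$ if its expectation under Assumption \ref{as} is at most $\alpha$ for every population, and hence for every compatible distribution. Shuffling the labels at random makes any distribution exchangeable, preserves compatibility, and does not affect any test.

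Let $\oy_a$ and $s_a$ be the sample mean and sample covariance matrix of $Y_i$ in cohort $a$, and stack the means in $\oy$. Let $S$ be the population covariance matrix of the stacked vector $(Y_i(a))_{a\in\mma}$, with divisor $N-1$ and blocks $S_{aa'}$. Under Assumption \ref{as}, $\E[\oy_a]$ is the population mean of $Y_i(a)$, and (Li and Ding, 2017)
\begin{equation}\label{neyman}
\V(\oy)=\diag(S_{aa}/N_a)-S/N,\qquad \E[s_a]=S_{aa}\ \ {\rm if}\ N_a\geq2 .
\end{equation}
Here $\diag$ denotes a block diagonal matrix. We write $\succeq$ for the positive semidefinite order and $\TV$ for total variation distance.

\section{Implications of the Design Assumption}

We first determine when random adoption has no testable implications.

\begin{lemma}\label{lem1}{\sc (Testable Restrictions)}
$(i)$ An exchangeable distribution is compatible if, given $\ba$, the $Y_i$ are independent with distributions that depend only on $A_i$. $(ii)$ All exchangeable distributions are compatible if and only if $N_a=1$ for every $a$.
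\end{lemma}
\noindent Proofs are collected in the Appendix.

Part $(i)$ is what the argument of Athey and Imbens establishes. Part $(ii)$ reflects the familiar gap between finite exchangeability and mixtures of independent draws (Diaconis and Freedman, 1980). The next result describes the restrictions on second moments completely.

\begin{theorem}\label{thm1}
Suppose $N_a\geq 2$ for all $a$. Take an exchangeable distribution with finite second moments, and let $\Sigma_a=\E[s_a]$. $(i)$ If it is compatible, there is an $S\succeq0$ with diagonal blocks $\Sigma_a$ such that
\begin{equation}\label{floor}
\V(\oy)\succeq\diag(\Sigma_a/N_a)-S/N .
\end{equation}
$(ii)$ If $\by$ is jointly normal given $\ba$, this condition is also sufficient for compatibility.
\end{theorem}

\begin{comments}
Suppose $D=\diag(\Sigma_a/N_a)$ is nonsingular. The off-diagonal blocks of $S$ are unknown, but $\tr(D^{-1}S/N)=\sum_a\pi_aT=T$ does not involve them. So if $d$ combinations $L\oy$ are normalized to have $LDL'=I$, their variances sum to at least $d-T$. Heterogeneous effects can remove all the variance of a single contrast, but they can remove at most $T$ degrees of freedom in total, however many cohorts there are. This is why staggering matters for testability. $\square$
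\end{comments}

\section{Tests of Random Adoption: Size and Power}

A restriction on the distribution of the data need not be informative when only one assignment is observed, as Chen, Roth and Spiess (2025) emphasize. In this section we study what one data set can reveal.

\subsection{A Finite Sample Test for Excess Balance}

Fix an ordering $a_1,\ldots,a_K$ of the dates, and let $n_k=N_{a_k}$ and $M_k=n_k+\cdots+n_K$. For $k<K$, let $h_k$ be a rule that puts each outcome path in one of $m\geq2$ classes. The rule may depend, in a prespecified way, on the outcomes of cohorts $a_1,\ldots,a_{k-1}$. Let $O_k$ be the vector of class counts in cohort $a_k$. For constants $c_k\geq0$ define
\[
B=\sum_{k=1}^{K-1}c_k\psi_k(O_k),\qquad \psi_k(o)=\frac{m}{n_k}\sum_{j=1}^m\Bigl(o_j-\frac{n_k}{m}\Bigr)^2 .
\]
Let $B^*=\sum_{k<K}c_k\psi_k(H_k)$, where the $H_k$ are independent and $H_k$ contains the class counts in $n_k$ draws without replacement from $M_k$ balls, divided as equally as possible among the $m$ classes. The distribution of $B^*$ is known. We reject when $B$ is small.

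One version is a sequential, lower-tail form of the median test of Mood (1950). Choose a scalar summary $u(Y_i)$, such as the outcome in the last period. The \emph{median version} has $m=2$, $c_1=0$ and $c_k=1$ for $k\geq2$. Its rule $h_k$ records whether $u(Y_i)$ exceeds the median of $u$ in the preceding $\min(k-1,\lceil\sqrt K\rceil)$ cohorts.

To study power, fix $n\geq2$ and let $N=nK$. Suppose there are $n$ unobserved strata of $K$ units, and each stratum sends one randomly chosen unit to each cohort. Potential outcomes are independent across units. In stratum $j$, $u(Y_i(a_k))$ has distribution function $F_j(\cdot,k/K)$, where $F_j$ is continuous on $\mathbb R\times[0,1]$ and strictly increasing in its first argument. Define the median $\theta(v)$ by $\sum_jF_j(\theta(v),v)=n/2$. We call the strata \emph{predictive} if $F_j(\theta(v),v)\neq1/2$ for some $j$ and $v$.

\begin{theorem}\label{thm2}
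$(i)$ Suppose Assumption \ref{as} holds. Then, for every population and every $b$,
\[ \pr(B\leq b)\leq\pr(B^*\leq b).\]
$(ii)$ If $m$ divides every $n_k$, all $c_k>0$, and all $h_k$ equal one fixed rule with nonempty classes, then a population with no treatment effects attains the bound at $b=0$.\\
$(iii)$ Under stratified assignment with predictive strata, the $p$-value that part $(i)$ gives for the median version converges to zero in probability as $K\to\infty$.
\end{theorem}

The test uses neither the strata nor the $F_j$. In part $(iii)$ the adoption date may affect the outcome in an unknown way. Continuity of that effect is needed only for power.

\medskip
\noindent{\sc Example:} Suppose 48 states adopt a policy at twelve dates, four at a time, and a prespecified binary outcome equals one for exactly two states in every cohort. The largest probability that random adoption can give to this event, over all potential outcomes, is $6^{12}/\binom{48}{24}\approx 6.8\times10^{-5}$. $\square$

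\subsection{A Finite Sample Test for Sorting}

Stratification is a benign departure from Assumption \ref{as}. Some confounded assignments can be refuted as well. Let all cohorts have the same fixed size $n\geq2$. We say there is \emph{sorting} if $u(Y_i(a))=U_i$ for all $a$, the $U_i$ are independent draws from a density that is positive and continuous on its support, a compact interval, and the $n$ units with the lowest $U_i$ adopt at $a_1$, the next $n$ at $a_2$, and so on. Differences in $u$ between cohorts are then entirely due to selection.

Large treatment effects could also produce cohorts that do not overlap, so the test looks at how adjacent cohorts fit together. Let $J=\lfloor(K-1)/3\rfloor\geq1$. For $j\leq J$, take the interval from the largest value of $u$ in cohort $a_{3j-2}$ to the smallest value in cohort $a_{3j+1}$, and cut it into consecutive quarters $I_1,\ldots,I_4$. Let $x_1,\ldots,x_n$ and $y_1,\ldots,y_n$ be the values of $u$ in cohorts $a_{3j-1}$ and $a_{3j}$. With $g=\one_{I_1\times I_2}+\one_{I_3\times I_4}-\one_{I_1\times I_4}$, let $\phi_j$ be the average of
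\begin{equation}\label{score}
g(x_1,y_1)\,g(x_2,y_2)\prod_{i=3}^n\one_{I_1\times I_4}(x_i,y_i)
\end{equation}
over all orderings of the two cohorts. Set $\phi_j=0$ if the interval has no interior.

\begin{theorem}\label{thm3}
The test that rejects when $\sum_{j=1}^J\phi_j\leq-2n(1+\log J)-\sqrt{2J\log(1/\alpha)}$ has level $\alpha$. Under sorting its power converges to one as $K\to\infty$.
\end{theorem}

\begin{comments}
If units were sorted by fixed cutoffs for $U_i$, Lemma \ref{lem1}$(i)$ would apply conditionally on the cohort sizes, and no test would have power. It is the filling of fixed quotas that leaves a trace. The test needs a very large number of dates, and we offer it as a proof that such confounding is detectable, not as a practical procedure. $\square$
\end{comments}

\subsection{The Lower Tail of the Wald Statistic}

From here on $K$ and $T$ are fixed, $N\to\infty$, and $\pi_a>0$ denotes the limit of $N_a/N$. For each date choose a set $\mmt_a$ of $p_a$ periods. In this subsection $Y_i$, $\oy_a$ and $s_a$ refer only to those periods, and cohorts with $p_a=0$ are left out of $\oy$. For a fixed matrix $L$ with $d$ linearly independent rows, define
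\[
Q=(L\oy)'(L\widehat DL')^{-1}L\oy,\qquad \widehat D=\diag(s_a/N_a).
\]
The matrix $\widehat D$ is the multivariate form of the variance estimator of Athey and Imbens (2018).

Regularity conditions on the potential outcomes would become part of the hypothesis being tested. We avoid them by rejecting only if the largest \emph{observed} leverage,
\[
\ell=\max_{a:p_a\geq1}\ \max_{i:A_i=a}\Bigl\{\frac1{N_a}+\frac{(Y_i-\oy_a)'s_a^{-1}(Y_i-\oy_a)}{N_a-1}\Bigr\},
\]
is small. Set $Q=\ell=\infty$ if some $s_a$ is singular. With independent standard normal $\zeta_j$, define
\[
\lambda_j=\sum_{a:p_a\geq j}\pi_a,\qquad Q^*=\sum_{j=1}^d(1-\lambda_j)\zeta_j^2,\qquad \nu=\E[Q^*].
\]

\begin{theorem}\label{thm4}
Suppose Assumption \ref{as} holds, and let $\epsilon_N\to0$. $(i)$ For $0<x\leq\nu-2$,
\[
\limsup_{N\to\infty}\ \sup_{\rm all\ populations}\ \pr(Q\leq x,\ \ell\leq\epsilon_N)\leq\pr(Q^*\leq x).
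\]
If $p_a=p<d$ for all $a$, then $Q^*\sim\chi^2_{d-p}$ and the bound also holds for $0<x\leq1$.\\
$(ii)$ Suppose the sets $\mma_t=\{a:t\in\mmt_a\}$ are nested, none is a singleton, and $L\oy=0$ states that in each period $t$ the cohorts in $\mma_t$ have equal means. If $N\epsilon_N\to\infty$, some sequence of populations attains the bound.
\end{theorem}

\begin{comments}
Comparing all cohorts in $p$ periods gives $Q^*\sim\chi^2_{(K-2)p}$. For $K\geq3$ the range of $x$ then covers every level up to $0.19$, as we verify in the Appendix. Some condition such as the one on $\ell$ is needed. If cohorts have equal sizes and a single binary outcome equals one for just $K$ units, then $\pr(Q=0)\to K!/K^K$. $\square$
\end{comments}

\begin{comments}
The natural pre-trend statistic compares the $K_t$ cohorts that have not yet adopted, in each period with $K_t\geq2$. For this statistic
\[
Q^*\sim\sum_{t:K_t\geq2}\bigl(\chi^2_{K_t-2}+\Pi_t\,\chi^2_1\bigr),
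\]
with all terms independent. The usual reference distribution has $1$ in place of $\Pi_t$. The two tails of the statistic therefore test different hypotheses. A large value can be explained by anticipation, whereas a small value is evidence against random adoption itself. $\square$
\end{comments}

\subsection{The Limits of Testing}

Suppose the outcome path takes one of $m+1$ values, and recode it as a vector in $\{0,e_1,\ldots,e_m\}$, where the $e_j$ are the unit vectors. The unlabeled data are then the counts $C_N=(N_a\oy_a)_{a\in\mma}\in\mathbb Z^{Km}$. We call a sequence $P_N$ of exchangeable distributions \emph{regular} if
\begin{enumerate}
\item[(a)] $\sqrt N(\oy-\mu)$ converges in distribution to $\Nor(0,\Omega)$, where $\Omega$ is nonsingular and each block $\mu_a$ of $\mu$ describes a distribution that gives positive probability to all $m+1$ values;
\item[(b)] $\TV(C_N,C_N+e)=O(N^{-1/2})$ for every unit vector $e$ of $\mathbb Z^{Km}$.
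\end{enumerate}
Condition (b) excludes arithmetic patterns, such as counts that are always even. Let $\Sigma_a$ be the covariance matrix of the distribution $\mu_a$, and let $\Omega_0=\diag(\Sigma_a/\pi_a)$. Let $\cal S$ be the set of covariance matrices of $(Y(a))_{a\in\mma}$ over all joint distributions with marginals $\mu_a$.

\begin{theorem}\label{thm5}
Let $P_N$ be regular and $0<\alpha<1$. $(i)$ If $\Omega\succeq\Omega_0-S$ for some $S\in\cal S$, then the total variation distance from $P_N$ to the set of compatible distributions converges to zero. Hence the limiting power of level $\alpha$ tests is at most $\alpha$. $(ii)$ Otherwise there are level $\alpha$ tests whose power converges to a limit greater than $\alpha$.
\end{theorem}

We call $P_N$ \emph{detectable} in case $(ii)$. As an application, suppose units are drawn independently from a common distribution, together with an unobserved variable $X_i$ that takes finitely many values. Suppose every value of each $Y_i(a)$ has positive probability given $X_i$. Dates are completely randomized within the strata defined by $X_i$. The number of units that each stratum sends to each cohort is determined by the stratum sizes, and is proportional up to rounding. Let $R_a^2$ be the largest fraction of the variance of a function of $Y_i(a)$ that $X_i$ explains.

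\begin{corollary}\label{cor}{\sc (Hidden Stratification)}
This sequence is regular. $(i)$ It is not detectable if $R_a^2\leq\pi_a$ for all $a$, and it is detectable if $R_a^2>\pi_a/(1-\pi_a)$ for some $a$. $(ii)$ Suppose $\pi_a=1/K$, the outcome is binary with mean $q$, and its distribution given $X_i$ does not depend on $a$. Let $f$ be the fractional part of $Kq$. Then the sequence is detectable if and only if
\[
R^2>\frac1{K-1}\Bigl(1-\frac{f(1-f)}{K^2q(1-q)}\Bigr).
\]
\end{corollary}

\begin{comments}
If $\Omega\succeq\Omega_0$, case $(i)$ of Theorem \ref{thm5} applies for any $\mu$. With a fixed number of dates, selection that only moves the cohort means therefore remains invisible. The tests in case $(ii)$ are tailored to the alternative, so the theorem locates the boundary of testability without supplying one test for all alternatives. $\square$
\end{comments}

\section{Some Calculations}

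Table \ref{tab} evaluates the formulas above for a comparison of $K$ equal cohorts in one period. It reports the lower 5\% point of $\chi^2_{K-1}$, which a sampling-based analysis would use, and the largest limiting size of that test under random adoption. It also reports the valid critical value from Theorem \ref{thm4}, and the threshold in Corollary \ref{cor}$(ii)$ for $q=1/2$.

\begin{table}[ht]
\centering
\caption{\textsc{Critical Values and Detection Thresholds}}\label{tab}
\begin{tabular}{rcccc}
\hline
$K$ & Sampling-based value & Its worst-case size & Valid value & Threshold for $R^2$\\
\hline
3 & 0.103 & 0.25 & 0.004 & $4/9$\\
4 & 0.352 & 0.16 & 0.103 & $1/3$\\
6 & 1.145 & 0.11 & 0.711 & $1/5$\\
12 & 4.575 & 0.08 & 3.940 & $1/11$\\
\hline
\end{tabular}
\end{table}

For $K=2$ the threshold equals one, so in a balanced two-arm experiment with such an outcome no stratification of this kind is detectable. Both the threshold and the cost of allowing for arbitrary treatment effects fall quickly as dates are added.

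\section{Conclusion}

In a design-based analysis, random adoption is testable without covariates or exclusion restrictions. With many adoption dates there are finite sample tests that consistently detect hidden stratification and sorting into fixed quotas. With few dates, the lower tail of the pre-trend statistic provides a test after an explicit adjustment of its degrees of freedom. No test has power against every departure from randomization, and a finding of excess balance does not by itself imply that the Difference-In-Differences estimator is biased. It does indicate that the assignment mechanism used to compute its randomization distribution is misspecified.

\newpage
\centerline{\sc Appendix}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

{\bf Proof of Lemma \ref{lem1}:} For $(i)$, draw all $Y_i(a)$ independently, each from the outcome distribution of cohort $a$.

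For $(ii)$, suppose first that all $N_a=1$. Draw the unlabeled data $(y_a)_{a\in\mma}$ from the given distribution and set $Y_i(a)=y_a$ for all $i$. Random adoption then reproduces the distribution. Now suppose $N_a\geq2$. Take an exchangeable distribution under which the first-period outcomes in cohort $a$ always consist of a single one and $N_a-1$ zeros. If it were compatible, there would be a population in which the $Y_{i1}(a)$ show this pattern on every set of $N_a$ units. Since $N_a<N$, any two units can be exchanged for each other in such a set. All $Y_{i1}(a)$ would then be equal, a contradiction. $\square$

{\bf Proof of Theorem \ref{thm1}:} For $(i)$, the potential outcomes have finite second moments because $\E[\one_{A_i=a}\|Y_i\|^2]=\pi_a\E\|Y_i(a)\|^2$. Apply (\ref{neyman}) given the population, and use the law of total variance. This gives (\ref{floor}) with $S$ equal to the expected population covariance matrix.

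For $(ii)$, let $\xi_1,\ldots,\xi_N$ be independent $\Nor(0,S)$ vectors with average $\bar\xi$. Let $\eta$ be an independent normal vector with mean $\E[\oy]$ and covariance matrix equal to the difference between the two sides of (\ref{floor}). Set $(Y_i(a))_{a\in\mma}=\xi_i-\bar\xi+\eta$. Under Assumption \ref{as} the data are exchangeable and normal given $\ba$, and by (\ref{neyman}) they have the required $\E[\oy]$, $\V(\oy)$ and $\Sigma_a$. These moments determine such a distribution. Indeed, given $\ba$, the covariance of $Y_i$ and $Y_j$ for $i\neq j$ is a matrix $G_{aa'}$ that depends only on their cohorts, with $G_{aa}$ symmetric. The variance of $Y_i$ is $G_{aa}+\Sigma_a$, and the blocks of $\V(\oy)$ are $G_{aa'}+\one_{a=a'}\Sigma_a/N_a$. $\square$

The next lemma is a hypergeometric counterpart of a majorization inequality of Rinott (1973).

\begin{lemma}\label{urn}
Let $O$ be the class counts in $n_k$ draws without replacement from any urn with $M_k$ balls in $m$ classes. Then $\pr(\psi_k(O)\leq b)\leq\pr(\psi_k(H_k)\leq b)$ for all $b$.
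\end{lemma}

{\bf Proof of Lemma \ref{urn}:} Suppose class 1 has $r$ balls and class 2 has $w+1$, with $r\leq w$. We show that moving one ball from class 2 to class 1 does not decrease the probability. Finitely many such moves lead to the most equal urn.

Condition on the counts of the other classes, whose distribution the move does not change. Let $n$ be the number of draws from classes 1 and 2. The event is then impossible, certain, or of the form $\{l\leq O_1\leq n-l\}$ with $1\leq l\leq n/2$, where $O_1$ is the count of class 1. The move matters only if the moved ball is drawn. It creates the event if $l-1$ of the other draws are from class 1, and destroys it if $n-l$ are. The change in probability is thus a positive multiple of
\[
\binom r{l-1}\binom w{n-l}-\binom r{n-l}\binom w{l-1}.
\]
If $r<n-l$ the second term vanishes. Otherwise the difference is nonnegative because $\binom z{n-l}/\binom z{l-1}$ increases in $z\geq n-l$. $\square$

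{\bf Proof of Theorem \ref{thm2}:} For $(i)$, condition on the membership of cohorts $a_1,\ldots,a_{k-1}$. This fixes $h_k$, and hence the class $h_k(Y_i(a_k))$ of each of the $M_k$ remaining units. Cohort $a_k$ is a simple random sample of those units. Take the $H_j$ independent of the data, and let
\[
B_k=\sum_{j\leq k}c_j\psi_j(O_j)+\sum_{k<j<K}c_j\psi_j(H_j).
\]
Conditioning also on the $H_j$ with $j>k$, Lemma \ref{urn} gives $\pr(B_k\leq b)\leq\pr(B_{k-1}\leq b)$. The claim follows from $B_{K-1}=B$ and $B_0=B^*$.

For $(ii)$, put $N/m$ units in each class, with outcomes that do not depend on the date. If the first $k-1$ cohorts are exactly balanced, so are the remaining units. Hence $\pr(B=0)=\prod_k\pr(\psi_k(H_k)=0)$.

For $(iii)$, condition on $\ba$, so that the observed summaries are independent. Let $\hat\theta_k$ be the median used by $h_k$, and $\bar F=\sum_jF_j/n$. The function $\theta$ is continuous. By compactness, for each $\delta>0$ there is an $\eta>0$ such that, whenever $|v-v'|\leq\eta$,
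\[
\bar F(\theta(v)-\delta,v')\leq\tfrac12-\eta\qquad{\rm and}\qquad \bar F(\theta(v)+\delta,v')\geq\tfrac12+\eta .
\]
Chebyshev's inequality for the empirical distribution function of the preceding $\lceil\sqrt K\rceil$ cohorts then shows that $\pr(|\hat\theta_k-\theta(k/K)|>\delta)\to0$, uniformly over $k>\lceil\sqrt K\rceil$. Given the earlier cohorts, $\psi_k(O_k)$ has mean $G(\hat\theta_k,k/K)$, where
\[
G=\frac4n\sum_jF_j(1-F_j)+n(2\bar F-1)^2
\]
is bounded and continuous. The deviations from these means are bounded martingale differences. Therefore, in probability,
\[
\frac BK\to\int_0^1G(\theta(v),v)\,dv=1-\frac1n\sum_j\int_0^1\bigl\{2F_j(\theta(v),v)-1\bigr\}^2dv<1 .
\]
On the other hand, $\E[\psi_k(H_k)]\to1$ as $M_k\to\infty$, so $B^*/K\to1$ in probability. $\square$

{\bf Proof of Theorem \ref{thm3}:} Suppose Assumption \ref{as} holds. Condition on the membership of cohorts $a_1,a_4,\ldots,a_{3J+1}$, which fixes all the intervals, and of the first $j-1$ pairs of cohorts between them. There remain $M\geq2n(J-j+1)$ units. The $j$th pair, with each cohort in random order, consists of $2n$ draws without replacement from these units. If the draws were made with replacement, the $(x_i,y_i)$ would be independent and identically distributed, and (\ref{score}) would have mean
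\[
\{\E[g(x_1,y_1)]\}^2\ \pr\bigl((x_1,y_1)\in I_1\times I_4\bigr)^{n-2}\geq0 .
\]
The two sampling schemes are within $\binom{2n}2/M\leq2n^2/M$ in total variation, and (\ref{score}) lies in $[-1,1]$. So the conditional mean of $\phi_j$ is at least $-2n/(J-j+1)$, and these means sum to at least $-2n(1+\log J)$. By the Azuma--Hoeffding inequality, $\sum_j\phi_j$ falls $z$ or more below the sum of the conditional means with probability at most $\exp(-z^2/(2J))$. This gives the level.

Now suppose there is sorting, and condition on the values of $u$ in cohorts $a_1,a_4,\ldots,a_{3J+1}$. The $J$ pairs are then independent, and each consists of the order statistics of $2n$ independent draws from the density restricted to its interval. The longest interval shrinks to zero in probability, so these restricted distributions approach uniform ones in total variation, uniformly in $j$.

In the uniform case, after rescaling the interval to $[0,1]$, the randomly ordered $(x_1,\ldots,x_n,y_1,\ldots,y_n)$ have density $\binom{2n}n$ on $\{\max_ix_i<\min_iy_i\}$. Expand (\ref{score}) into nine signed indicators of boxes, each of volume $16^{-n}$. The two boxes that combine $I_1\times I_2$ with $I_3\times I_4$ lie outside the support. The other seven lie inside it, three with a plus sign and four with a minus sign. Hence $\sum_j\phi_j/J\to-\binom{2n}n16^{-n}$ in probability, whereas the critical value is $o(J)$. $\square$

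Theorem \ref{thm4} requires two results on weighted sums of $\chi^2$ variables. The transfer argument in Lemma \ref{schur} is that of Sz\'ekely and Bakirov (2003) and Roosta-Khorasani and Sz\'ekely (2015). The range $x\leq\nu-2$ is the lower-tail half of Conjecture 1 in Hallman (2024), which follows from Lemma \ref{mode}.

\begin{lemma}\label{mode}
Let $f$ be the density of a finite sum of independent gamma variables with shapes $\kappa_j$ and scales $b_j\leq b$, and let $\mu=\sum_j\kappa_jb_j$. Then $f'>0$ on $(0,\mu-b)$.
\end{lemma}

{\bf Proof of Lemma \ref{mode}:} The interval is empty unless $\sum_j\kappa_j>1$. In that case $f$ is continuous, $f(0)=0$, and $f>0$ on $(0,\infty)$. Let $g_j$ be the convolution of $f$ with the exponential density with mean $b_j$, so that $b_jg_j'=f-g_j$. Differentiating the Laplace transform $\prod_j(1+b_jz)^{-\kappa_j}$ shows that $xf(x)=\sum_j\kappa_jb_jg_j(x)$. Hence $f$ is differentiable for $x>0$, and
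\[
(\mu-x)f=\sum_j\kappa_jb_j(f-g_j),\qquad f+xf'=\sum_j\kappa_j(f-g_j).
\]
Take $0<y<\mu-b$ and let $x>0$ maximize $f$ on $[0,y]$. Then $g_j(x)\leq f(x)$ for all $j$, so $(\mu-x)f(x)\leq b\{f(x)+xf'(x)\}$. Thus $bxf'(x)\geq(\mu-b-x)f(x)>0$. The maximizer must therefore be $y$, and $f'(y)>0$. $\square$

\begin{lemma}\label{schur}
Let $F_w$ be the distribution function of $\sum_jw_j\zeta_j^2$. Suppose $w$ is majorized by $w^*\in[0,1]^d$, and let $\nu=\sum_jw_j^*$. Then $F_w(x)\leq F_{w^*}(x)$ for $0<x\leq\nu-2$. If $w^*\in\{0,1\}^d$, this also holds for $0<x\leq1$.
\end{lemma}

{\bf Proof of Lemma \ref{schur}:} Consider a transfer that raises $w_1$ and lowers $w_2$ at unit rate, where $w_1\geq w_2>0$. The Laplace transform of $F_w$ is $\varphi(z)/z$, with $\varphi(z)=\prod_j(1+2w_jz)^{-1/2}$. Its derivative along the transfer is
\[
\frac{2(w_1-w_2)\,z\,\varphi(z)}{(1+2w_1z)(1+2w_2z)} .
\]
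Both are $O(|z|^{-2})$ on the line ${\rm Re}\,z=1$, locally uniformly in $w$, so we may differentiate the inversion formula. The derivative of $F_w(x)$ is thus $2(w_1-w_2)f'(x)$, where $f$ is the density of $\sum_jw_j\zeta_j^2+w_1\chi^2_2+w_2\chi_2^2$ with independent terms. By Lemma \ref{mode} and continuity, this derivative is nonnegative if
\[
x\leq\nu+2w_1+2w_2-2\max_jw_j .
\]
Up to a permutation, $w^*$ is reached from $w$ by finitely many such transfers within $[0,1]^d$ (Marshall, Olkin and Arnold, 2011, 2.B.1), and $F_w(x)$ is continuous in $w$. This proves the first claim.

For the second we use induction on the integer $\nu$, the case $\nu=0$ being trivial. Transfer weight to the largest coordinate until it equals one. These transfers have $w_1=\max_jw_j$, so they do not decrease $F_w(x)$ for $x\leq1\leq\nu$. The other weights now lie in $[0,1]$ and sum to $\nu-1$. Condition on $\zeta_1$ and apply the induction hypothesis at $x-\zeta_1^2$. $\square$

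The remaining proofs use two published results. The first is the finite population central limit theorem (Li and Ding, 2017, Theorem 5 and Proposition 3). Suppose Assumption \ref{as} holds, $N_a/N\to\pi_a>0$, the population covariance matrices converge to $S$, and $\max_{i,a}\|Y_i(a)-\E[\oy_a]\|^2/N\to0$. Then $\sqrt N(\oy-\E[\oy])$ converges in distribution to $\Nor(0,\diag(S_{aa}/\pi_a)-S)$, and $s_a\to S_{aa}$ in probability. The second is the inequality of Anderson (1955): shifting a centered normal vector does not increase the probability of a symmetric convex set.

{\bf Proof of Theorem \ref{thm4}:} Consider part $(i)$. Take any sequence of populations. It suffices to show that every subsequence has a further subsequence along which the bound holds.

We first modify the populations. For a date with $p_a\geq1$ let $z_i=(1,Y_i(a)')'$. Call a set $U$ of units \emph{good} for $a$ if $\sum_{j\in U}z_jz_j'$ is nonsingular and
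\[
z_i'\Bigl(\sum_{j\in U}z_jz_j'\Bigr)^{-1}z_i\leq\epsilon_N\qquad{\rm for\ all}\ i\in U.
\]
The left side can only fall when $U$ is enlarged, so a union of good sets is good. On the event $\ell\leq\epsilon_N$, cohort $a$ is good for $a$. We may therefore assume that good sets exist, and let $U_a$ be their union, which is not random. For $i\notin U_a$, replace $Y_i(a)$ by the average of $Y_j(a)$ over $U_a$. On the event $\ell\leq\epsilon_N$ cohort $a$ is contained in $U_a$, so the data are unchanged. It is thus enough to bound $\pr(Q\leq x)$ in the modified population. There $Y_i(a)$ has the same mean and the same centered sums of squares and products as it has on $U_a$. Hence $S_{aa}$ is nonsingular and
\[
\max_i\|S_{aa}^{-1/2}(Y_i(a)-\E[\oy_a])\|^2\leq(N-1)\epsilon_N .
\]

Next we pass to the limit. Let $D=\diag(S_{aa}/N_a)$, and define
\[
Z_N=D^{-1/2}(\oy-\E[\oy]),\quad \Gamma_N=(LDL')^{-1/2}LD^{1/2},\quad \delta_N=(LDL')^{-1/2}L\,\E[\oy].
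\]
The rows of $\Gamma_N$ are orthonormal. Along a subsequence, $\Gamma_N\to\Gamma$ and the covariances of the standardized potential outcomes converge. By the central limit theorem, $Z_N$ converges in distribution to $\Nor(0,I-R)$, where $R\succeq0$ has diagonal blocks $\pi_aI_{p_a}$, and $D^{-1/2}\widehat DD^{-1/2}\to I$ in probability. Therefore $Q=\{1+o_p(1)\}\|\Gamma_NZ_N+\delta_N\|^2$. If $\|\delta_N\|\to\infty$, then $\pr(Q\leq x)\to0$. Otherwise we may assume that $\delta_N$ converges. The portmanteau theorem and Anderson's inequality then give
\[
\limsup\ \pr(Q\leq x)\leq F_{1-r}(x),
\]
where $r_1\geq\cdots\geq r_d$ are the eigenvalues of $\Gamma R\Gamma'$.

Finally we bound these eigenvalues. Write $R=G'G$, where $G$ has column blocks $G_a$ with $G_a'G_a=\pi_aI_{p_a}$. The nonzero eigenvalues of $R$ are those of $\sum_aG_aG_a'$, and $G_aG_a'$ is $\pi_a$ times a projection of rank $p_a$. The sum of the $k$ largest eigenvalues of a symmetric matrix is its largest trace on a $k$-dimensional subspace. Hence, for $k\leq d$,
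\[
\sum_{j\leq k}r_j\leq\sum_a\pi_a\min(k,p_a)=\sum_{j\leq k}\lambda_j .
\]
It follows that some vector $\tilde r\geq r$ is majorized by $(\lambda_1,\ldots,\lambda_d)$ (Marshall, Olkin and Arnold, 2011, 5.A.9). By monotonicity in the weights and Lemma \ref{schur}, $F_{1-r}(x)\leq F_{1-\tilde r}(x)\leq F_{1-\lambda}(x)=\pr(Q^*\leq x)$.

Now consider part $(ii)$. For each nonempty $\mma_t$ choose nonzero constants $c_{t,a}$ with $\sum_{a\in\mma_t}\pi_a/c_{t,a}=0$. Let $\xi_i$ take each value in $\{-1,1\}^T$ equally often, with $\xi_i=0$ for the fewer than $2^T$ units left over. Set $Y_{it}(a)=c_{t,a}\xi_{it}$ for $a\in\mma_t$. Then $\ell=O_p(1/N)$, so $\pr(\ell\leq\epsilon_N)\to1$. By the central limit theorem, $Q$ converges in distribution to $\sum_t\|P_tZ_t\|^2$. Here the $Z_t\sim\Nor(0,I-v_tv_t')$ are independent, $v_t=(\sqrt{\pi_a})_{a\in\mma_t}$, and $P_t$ projects on the orthogonal complement of $(\sqrt{\pi_a}/c_{t,a})_{a\in\mma_t}$. By the choice of constants $P_tv_t=v_t$. So the $t$th term is distributed as $\chi^2_{|\mma_t|-2}+(1-\sum_{a\in\mma_t}\pi_a)\chi^2_1$. Because the sets are nested, the $j$th largest is $\{a:p_a\geq j\}$, and the sum is distributed as $Q^*$. $\square$

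{\bf The range of levels:} For $\nu=1,2,3$, $\pr(\chi^2_\nu\leq1)$ exceeds $0.68$, $0.39$ and $0.19$. For $\nu\geq3$ and $r=(\nu-2)/2$, substituting $r-z\sqrt r$ in the gamma integral gives
\[
\pr(\chi_\nu^2\leq\nu-2)=\frac{r^{r+1/2}e^{-r}}{\Gamma(r+1)}\int_0^{\sqrt r}\exp\Bigl(-\sum_{k\geq2}\frac{z^kr^{1-k/2}}k\Bigr)dz .
\]
Both factors increase in $r$, the first by Binet's formula. $\square$

Call a sequence of random vectors in $\mathbb Z^k$ \emph{smooth} if it satisfies condition (b) in the definition of regularity.

\begin{lemma}\label{tv}
$(i)$ Let $C_N$ and $C_N'$ be smooth. Suppose that, for some constants $z_N$, $(C_N-z_N)/\sqrt N$ and $(C_N'-z_N)/\sqrt N$ converge to distributions $G$ and $G'$ with densities. Then $\limsup\TV(C_N,C'_N)\leq\TV(G,G')$.\\
$(ii)$ Suppose the outcomes are independent given $\ba$ and some other variables. Suppose that, for some $c>0$ and outside an event of probability $O(1/N)$, each cohort contains at least $cN$ units whose outcomes take every value with conditional probability at least $c$. Then the counts are smooth.
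\end{lemma}

{\bf Proof of Lemma \ref{tv}:} For $(i)$, we may take $z_N\in\mathbb Z^k$. Partition $\mathbb Z^k$ into cubes of side $h=\lceil\delta\sqrt N\rceil$, with a corner at $z_N$. Let $p$ be the probability function of $C_N$, and $\bar p$ its average over each cube. By smoothness and the triangle inequality, for large $N$,
\[
\sum_z|p(z)-\bar p(z)|\leq h^{-k}\sum_{\|v\|_\infty<h}\sum_z|p(z)-p(z+v)|\leq\kappa\delta,
\]
where $\kappa$ does not depend on $\delta$. The same holds for $C'_N$. The probabilities of the cubes converge to those of the cubes of side $\delta$ under $G$ and $G'$, and by Scheff\'e's lemma they converge in $\ell^1$. Hence $\limsup\TV(C_N,C'_N)\leq\TV(G,G')+\kappa\delta$ for every $\delta>0$.

For $(ii)$, fix a cohort and a coordinate $j$. Each of the outcomes in question can be generated so that, with probability $2c$, a fair coin decides between $0$ and $e_j$. By Chebyshev's inequality at least $c^2N$ coins are used, except with probability $O(1/N)$. Given everything except the results of these coins, one count is a shifted binomial and the others are fixed. A unit shift moves a binomial distribution, in total variation, by its largest point probability, which is $O(N^{-1/2})$. $\square$

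{\bf Proof of Theorem \ref{thm5}:} For $(i)$, let $\rho$ be a joint distribution with marginals $\mu_a$ and covariance matrix $S$, and fix $\epsilon\in(0,1)$. We build a random population in two parts. For $\lceil\epsilon N\rceil$ units, draw all $Y_i(a)$ independently from $\mu_a$. For the other $N'$ units, draw $\eta\sim\Nor(0,\Omega-\Omega_0+S)$ independently of the first part, and start from frequencies $\rho+O(1/N)$. Then change $O(\sqrt N)$ of their potential outcomes so that their mean becomes $\mu+\eta/\sqrt{N'}+O(1/N)$. For each $\eta$ this is possible once $N$ is large, because the $\mu_a$ have full support. If it is not possible, change nothing.

Let $S_0=\diag(\Sigma_a)$. The population mean, centered at $\mu$ and multiplied by $\sqrt N$, has a centered normal limit with covariance matrix $(1-\epsilon)(\Omega-\Omega_0+S)+\epsilon S_0$. The population covariance matrix converges in probability to $(1-\epsilon)S+\epsilon S_0$. By the central limit theorem, applied given the population, random adoption adds an asymptotically independent normal term with covariance matrix $\Omega_0-(1-\epsilon)S-\epsilon S_0$. So $\sqrt N(\oy-\mu)$ has the limit $\Nor(0,\Omega_\epsilon)$, with $\Omega_\epsilon=(1-\epsilon)\Omega+\epsilon\Omega_0$.

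By Chebyshev's inequality each cohort $a$ contains at least $\epsilon N_a/2$ units from the first part, except with probability $O(1/N)$. The counts are therefore smooth. After shuffling labels, the data have the same distribution given the counts as they do under $P_N$. By Lemma \ref{tv}, the limiting distance from $P_N$ to the compatible distributions is at most $\TV(\Nor(0,\Omega),\Nor(0,\Omega_\epsilon))$. This vanishes as $\epsilon\to0$ because $\Omega$ is nonsingular.

For $(ii)$, $\cal S$ is compact and convex, so $\{\Omega_0-S+P:S\in{\cal S},P\succeq0\}$ is closed and convex. It does not contain $\Omega$. By separation there are a matrix $M\succeq0$ and constants with
\[
\tr(M\Omega)<c_1<c_2<\min_{S\in\cal S}\tr\{M(\Omega_0-S)\}.
\]
Adding a small multiple of $I$, we may take $M$ positive definite. Let $g(z)=\min(z'Mz,b)$. The distributions $\Nor(0,\Omega_0-S)$, $S\in\cal S$, have bounded fourth moments, so we can choose $b>c_2$ such that $g$ has mean at least $c_2$ under each of them. Let $Z_N=\sqrt N(\oy-\mu)$, coding any outcome outside the given $m+1$ values as $0$.

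Take any sequence of populations under Assumption \ref{as}. By (\ref{neyman}), $\V(Z_N)$ is bounded. Along a subsequence with $\|\E[Z_N]\|\to\infty$ we therefore have $\E[g(Z_N)]\to b$. Along a subsequence with $\E[Z_N]$ bounded, we may assume that $\E[Z_N]\to\delta$ and that the joint frequencies of the potential outcomes converge, necessarily to a distribution with marginals $\mu_a$. Then $Z_N$ has the limit $\Nor(\delta,\Omega_0-S)$ for some $S\in\cal S$, and $\lim\E[g(Z_N)]\geq c_2$ by Anderson's inequality. Hence, for large $N$, $\E[g(Z_N)]\geq c_1$ for every population. Under $P_N$ the limit of $\E[g(Z_N)]$ is at most $\tr(M\Omega)<c_1$. For small $\kappa>0$ the function $\alpha+\kappa\{c_1-g(Z_N)\}$ takes values in $[0,1]$, and it is the required test. For the finitely many remaining $N$, use the constant $\alpha$. $\square$

{\bf Proof of Corollary \ref{cor}:} Let $\Lambda$ be the covariance matrix of $(\E[Y_i(a)|X_i])_{a\in\mma}$, so that $R_a^2$ is the largest eigenvalue of $\Sigma_a^{-1}\Lambda_{aa}$. Given the $X_i$ and $\ba$ the outcomes are independent, and $\oy_a$ has mean $\sum_{i=1}^N\E[Y_i(a)|X_i]/N+O(1/N)$. The central limit theorem for independent variables, applied to this mean and conditionally to the deviation from it, gives condition (a) with the nonsingular matrix
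\[
\Omega=\Lambda+\diag\{(\Sigma_a-\Lambda_{aa})/\pi_a\}.
\]
Lemma \ref{tv}$(ii)$ gives condition (b). By Theorem \ref{thm5}, the sequence fails to be detectable if and only if
\[
S\succeq\diag(\Lambda_{aa}/\pi_a)-\Lambda\qquad{\rm for\ some}\ S\in{\cal S}.
\]
If all $R_a^2\leq\pi_a$, this holds with $S=\diag(\Sigma_a)$. Its diagonal blocks require $R_a^2(1/\pi_a-1)\leq1$. This proves $(i)$.

For $(ii)$, let $\sigma^2=q(1-q)$. The condition becomes $S\succeq R^2\sigma^2(KI-\one\one')$. By averaging over permutations of the dates, we may restrict attention to symmetric joint distributions. If $V$ is the variance of $\sum_aY(a)$, then $S$ has eigenvalue $V/K$ on $\one$ and $(K\sigma^2-V/K)/(K-1)$ on its orthogonal complement. The condition is thus $R^2\leq\{1-V/(K^2\sigma^2)\}/(K-1)$. An integer-valued variable with mean $Kq$ has variance at least $f(1-f)$. This value is attained by letting the sum take the two integer values nearest to $Kq$ and placing the ones at random. $\square$

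\section*{References}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

Aronow, P. M., D. P. Green and D. K. K. Lee (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics} 42, 850--871.

Athey, S. and G. W. Imbens (2018). Design-based analysis in difference-in-differences settings with staggered adoption. arXiv:1808.05293.

Carlisle, J. B. (2012). The analysis of 168 randomised controlled trials to test data integrity. \emph{Anaesthesia} 67, 521--537.

Chen, J., J. Roth and J. Spiess (2025). Testing monotonicity in a finite population. arXiv:2512.25032.

Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8, 745--764.

Ding, P. and T. Dasgupta (2018). A randomization-based perspective on analysis of variance: a test statistic robust to treatment effect heterogeneity. \emph{Biometrika} 105, 45--56.

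Fisher, R. A. (1936). Has Mendel's work been rediscovered? \emph{Annals of Science} 1, 115--137.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Kline, B. and M. A. Masten (2025). Finite population identification and design-based sensitivity analysis. arXiv:2504.14127.

Li, X. and P. Ding (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association} 112, 1759--1769.

Marshall, A. W., I. Olkin and B. C. Arnold (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

Mood, A. M. (1950). \emph{Introduction to the Theory of Statistics}. McGraw-Hill.

Rinott, Y. (1973). Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. \emph{Israel Journal of Mathematics} 15, 60--77.

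Roosta-Khorasani, F. and G. J. Sz\'ekely (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} 78, 997--1014.

Roth, J. and P. H. C. Sant'Anna (2023). Efficient estimation for staggered rollout designs. \emph{Journal of Political Economy Microeconomics} 1, 669--709.

Simonsohn, U. (2013). Just post it: the lesson from two cases of fabricated data detected by statistics alone. \emph{Psychological Science} 24, 1875--1888.

Sz\'ekely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probability Theory and Related Fields} 126, 184--202.

Wu, J. and P. Ding (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{Journal of the American Statistical Association} 116, 1898--1913.

\end{document}
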